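\documentclass[preprint]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usetikzlibrary{calc}
\usepackage{hyperref}

\newcommand{\POLY}{\mathcal{S}}
\newcommand{\ARR}{\mathcal{A}}
\newcommand{\MCPP}{\textsc{mcpp}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\begin{document}
\begin{frontmatter}

\title{Reducing the Set Partition Model for Convex Partitions of Point Sets by Counting Tangents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To certify that some polygons partition a region, one would like to inspect only a few places in that region. This question arises in the Minimum Convex Partition Problem (\MCPP), whose set partition model has one equation for each face of the arrangement of all segments spanned by the input points. Sapucaia, de Rezende and de Souza showed that only the equations of the faces incident to an input point are needed.

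We prove their theorem by a single double count. It rests on the fact that a convex polygon has two tangents through an exterior point and none through an interior point. The proof involves no matching of edges, no adjacency between faces and no separate treatment of gaps and overlaps. It applies unchanged to fractional solutions and to inputs with collinear points.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Geometric partitioning problems translate naturally into integer programs: one cuts the region into small pieces and asks that each piece be covered by exactly one of the chosen shapes. The correctness of such a model is evident, but the pieces are usually too numerous for a solver. It is therefore important to know which of them can be ignored.

In the Minimum Convex Partition Problem (\MCPP), the convex hull of a set $P$ of $n$ points must be split into as few empty convex polygons with vertices in $P$ as possible. Here the pieces are the $O(n^4)$ faces cut out by the segments joining points of $P$. Only $O(n^2)$ of these faces touch a point of $P$, and they are called \emph{wedges}. Sapucaia et al.~\cite[Theorem~2.2]{srs} proved that a family of empty convex polygons that covers each wedge exactly once covers every face exactly once. Their exact algorithms for the \MCPP\ are built on this theorem.

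\subsection{Our Contribution}

We give a simpler proof of that theorem. The idea is as follows, for $P$ in general position with $h$ points on its convex hull.

Take a generic point $q$ in a face $f$. Next to each $i\in P$, put two markers on the line through $q$ and $i$, one on each side of $i$. Exactly $2n-h$ markers fall inside the hull. They lie in wedges, so each is covered once. An empty convex polygon $p$ with $t_p$ vertices contains one marker per vertex, except that it misses those at its two points of tangency when $q\notin p$. Hence, if $c(f)$ polygons of the family $U$ cover $f$, then
\begin{equation}
\label{eq:intro}
2n-h=\sum_{p\in U}(t_p-2)+2c(f).
\end{equation}
Thus $c(f)$ does not depend on $f$, and it equals $1$ because it does so on the wedges.

The detailed proof uses no result from the literature. It also dispenses with three hypotheses that the proof in~\cite{srs} relies on: integrality of the solution, general position of the points, and emptiness of the polygons.

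\subsection{Literature Review}

The proof by Sapucaia et al.~\cite{srs} has three parts. A lemma shows that each edge of a chosen polygon, unless it lies on the hull, is shared with exactly one other chosen polygon. Gaps are then excluded by examining the boundary of a maximal uncovered region. Overlaps are excluded by a second, longer analysis of a maximal multiply covered region.

The last two parts can be merged by the wall-crossing argument that is standard for triangulations; see de Loera et al.~\cite{dhss,drs}. One first derives from the wedge equations that each interior segment is an edge of equally many chosen polygons on its two sides. These are the balance equations on which Cambazard and Catusse~\cite{cc} base their model for the \MCPP. One then deduces that adjacent faces are covered equally often, and concludes by the connectivity of the adjacency graph of the faces. This is the shortest earlier route we know. Our proof replaces its three steps by the one count~\eqref{eq:intro}.

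The theorem can also be deduced from more general results that predate it. Alekseyevskaya~\cite{al96},~\cite[Theorem~4.6]{al97} studied the incidence matrix between simplices and faces, there called chambers. She constructed a basis of chambers that, in the plane, consists of wedges. Akopyan et al.~\cite[Corollary~4]{abr} showed that a nonzero linear combination of indicator functions of polytopes has an algebraic vertex. Their proof is an induction on the dimension, through the jumps of the function across hyperplanes. Both results allow real coefficients and degenerate point sets, so we claim no novelty for these extensions of the statement. What we contribute is the proof.

The counting device has a precedent too. Counting the corners of polygons that are entered by a level line, once by vertices and once by polygons, underlies Banchoff's critical point theorem for polyhedral surfaces~\cite{banchoff}. It also underlies the proof of Tutte's embedding theorem by Gortler et al.~\cite{ggt}. In those arguments, the polygons are known to form a surface, the level lines come from a linear function, and the count yields the Euler characteristic. We instead make all lines pass through one point $q$, so that the count detects the polygons containing $q$.

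\subsection{Organization of the text}

Section~\ref{sec:model} recalls the model and its wedge constraints. Section~\ref{sec:proof} contains the proof, followed by an explicit formula for the omitted constraints. Section~\ref{sec:conclusions} has closing remarks.

\subsection{Basic Notation}

Throughout, $P$ is a set of $n$ points in the plane, not all on one line. By a \emph{polygon} we mean a closed convex polygon with nonempty interior and with vertices in $P$. The convex hull $CH(P)$ is one of them. A polygon is \emph{empty} if its interior avoids $P$, and $\POLY(P)$ is the set of empty polygons. A line is \emph{tangent} to a polygon if it meets the polygon but not its interior.

We write $L(P)$ for the set of segments joining two points of $P$. Removing these segments from $CH(P)$ leaves finitely many connected components. Their closures are the \emph{faces}, and $\ARR(P)$ is the set of all faces. A polygon $p$ \emph{covers} a face $f$ if $f\subseteq p$. The boundary of $p$ consists of segments of $L(P)$. Therefore, if a point $x\in f$ lies on no such segment, then
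\begin{equation}
\label{eq:atomic}
x\in p \iff f\subseteq p.
\end{equation}
Finally, a point is \emph{generic} if it lies on no line through two points of $P$. Every face has nonempty interior and so contains generic points.

\section{The Set Partition Model for the MCPP}
\label{sec:model}

The model of~\cite{srs} has a variable $u_p$ for each $p\in\POLY(P)$, which indicates whether $p$ is chosen:
\begin{subequations}
\label{model}
\begin{align}
\min\ \ & \sum_{p\in\POLY(P)}u_p \\
\text{s.t.}\ \ & \sum_{p\in\POLY(P):\,f\subseteq p}u_p=1 && \forall f\in\ARR(P) \label{model:face}\\
& u_p\in\{0,1\} && \forall p\in\POLY(P).
\end{align}
\end{subequations}

Given any real vector $u$, we denote the left-hand side of~\eqref{model:face} by $c(f)$. For binary $u$, this is the number of chosen polygons that cover $f$.

Each $i\in P$ is a vertex of the arrangement formed by $L(P)$. The faces incident to it are the \emph{$i$-wedges}, and a \emph{wedge} is an $i$-wedge for some $i$. Our aim is to show that Constraints~\eqref{model:face} for the wedges imply all the others.

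\section{A Double Counting Proof}
\label{sec:proof}

Fix a generic point $q$. For $i\in P$, let $\ell_i$ be the line through $q$ and $i$. The two \emph{markers of $i$} are the points $i\pm\varepsilon(q-i)$ of $\ell_i$. We take $\varepsilon>0$ so small that the $2n$ markers are distinct and, for each $i$,
\begin{equation}
\label{eq:small}
\text{the segment joining the markers of $i$ meets $\textstyle\bigcup L(P)$ only at $i$.}
\end{equation}
This is possible: a segment of $L(P)$ that contains $i$ meets $\ell_i$ nowhere else, since $q$ is generic, and all other segments are at a positive distance from $i$. By~\eqref{eq:small}, no marker lies on a segment of $L(P)$, and each marker of $i$ lies either in an $i$-wedge or outside $CH(P)$.

For a polygon $p$, let $m_q(p)$ be the number of markers in $p$. Let $w(p)$ be the number of points of $P$ in $p$, with those in its interior counted twice. Note that $w(p)$ does not depend on $q$. For an empty polygon and $P$ in general position, it is just the number of vertices. The next lemma, illustrated in Figure~\ref{fig:markers}, compares these two numbers.

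\begin{figure}[htb]
\centering
\begin{tikzpicture}
\begin{scope}
  \coordinate (A) at (0,0);     \coordinate (B) at (1,-1.3);
  \coordinate (C) at (2.8,0.5); \coordinate (D) at (1.1,1.4);
  \coordinate (q) at (1.2,0.2);
  \draw[thick,fill=black!8] (A)--(B)--(C)--(D)--cycle;
  \foreach \x in {A,B,C,D}{
    \draw[dashed,gray] (q)--($(\x)!-3mm!(q)$);
    \fill ($(\x)!3mm!(q)$) circle (1.7pt);
    \draw[fill=white] ($(\x)!-3mm!(q)$) circle (1.7pt);
  }
  \node at (q) {$\times$}; \node[below right] at (q) {$q$};
\end{scope}
\begin{scope}[xshift=6.6cm]
  \coordinate (A) at (0,0);     \coordinate (B) at (1,-1.3);
  \coordinate (C) at (2.8,0.5); \coordinate (D) at (1.1,1.4);
  \coordinate (q) at (-1.8,0.4);
  \draw[thick,fill=black!8] (A)--(B)--(C)--(D)--cycle;
  \foreach \x in {A,B,C,D}{
    \draw[dashed,gray] (q)--($(\x)!-3mm!(q)$);
    \draw[fill=white] ($(\x)!3mm!(q)$) circle (1.7pt);
    \draw[fill=white] ($(\x)!-3mm!(q)$) circle (1.7pt);
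  }
  \fill ($(A)!-3mm!(q)$) circle (1.7pt);
  \fill ($(C)!3mm!(q)$) circle (1.7pt);
  \node at (q) {$\times$}; \node[below left] at (q) {$q$};
\end{scope}
\end{tikzpicture}
\caption{An empty quadrilateral contains four markers (black) when $q$ is inside it, and two when $q$ is outside.}
\label{fig:markers}
\end{figure}

\begin{lemma}
\label{lem:count}
For every polygon $p$, we have $m_q(p)=w(p)$ if $q\in p$, and $m_q(p)=w(p)-2$ if $q\notin p$.
\end{lemma}

\begin{proof}
Let $i\in P$. By~\eqref{eq:small}, $p$ contains both markers of $i$ if $i$ is interior to $p$, and neither if $i\notin p$. Suppose that $i$ is on the boundary of $p$. If $\ell_i$ is tangent to $p$, then $p$ contains neither marker of $i$. Otherwise, $\ell_i$ enters the interior of $p$ at $i$, and $p$ contains exactly one of them. Hence $w(p)-m_q(p)$ is the number of points of $P$ at which a tangent through $q$ touches $p$.

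If $q\in p$, then $q$ is interior to $p$, being generic, and no tangent passes through it. If $q\notin p$, the rays from $q$ that meet $p$ fill an angle smaller than $\pi$, whose two sides span the only two tangents through $q$. Each of these contains a vertex of $p$ and, as $q$ is generic, no other point of $P$.
\end{proof}

The theorem now follows by adding up the constraints of the wedges that hold the markers.

\begin{theorem}
\label{thm:main}
Let $u\in\mathbb{R}^{\POLY(P)}$ satisfy $c(f)=1$ for every wedge $f$. Then $c(f)=1$ for every $f\in\ARR(P)$. In particular, if $u$ is binary, each face is covered by exactly one polygon of $U=\{p\in\POLY(P):u_p=1\}$.
\end{theorem}

\begin{proof}
Let $f$ be any face, choose a generic point $q\in f$, and place the markers. As $q\in CH(P)$, Lemma~\ref{lem:count} shows that $w(CH(P))$ markers lie in $CH(P)$. Each of them lies in a wedge, so by~\eqref{eq:atomic} the values $u_p$ of the polygons containing it add up to $1$. The other markers lie in no polygon. Summing over all markers, and then using Lemma~\ref{lem:count} and~\eqref{eq:atomic}, we get
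\[
w(CH(P))=\sum_{p\in\POLY(P)}u_p\,m_q(p)
=\sum_{p\in\POLY(P)}u_p\,\bigl(w(p)-2\bigr)+2c(f).
\]
Neither $w(CH(P))$ nor the last sum depends on $f$. Thus $c$ takes the same value on all faces, and on a wedge this value is $1$.
\end{proof}

For binary $u$ and $P$ in general position, this is Theorem~2.2 of~\cite{srs}. Since $u$ may be any real vector, dropping the non-wedge constraints does not weaken the linear relaxation of Model~\eqref{model} either.

The same count expresses each omitted constraint through $O(n)$ of the remaining ones. Let $a_f$ be the row of coefficients of Constraint~\eqref{model:face} for the face $f$. Let $W(q)$ list, for each marker in $CH(P)$, the wedge that contains it. This list has at most $2n$ entries, possibly with repetitions.

\begin{corollary}
\label{cor:rows}
Let $f$ be a face, let $g$ be a wedge, and let $q\in f$ and $r\in g$ be generic points. Then
\[
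a_f=a_g+\frac12\sum_{b\in W(q)}a_b-\frac12\sum_{b\in W(r)}a_b .
\]
\end{corollary}

\begin{proof}
In the column of a polygon $p$, the two sums equal $m_q(p)$ and $m_r(p)$. By Lemma~\ref{lem:count}, these are $w(p)-2+2a_f(p)$ and $w(p)-2+2a_g(p)$, respectively.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We showed that the sufficiency of the wedge constraints follows from one identity, obtained by counting in two ways the incidences between polygons and $2n$ markers. The identity determines how often a face is covered without reference to its neighbors or to the way the chosen polygons fit together. Since emptiness is never used, the proof remains valid when $\POLY(P)$ is replaced by any family of convex polygons with vertices in $P$. It therefore justifies the same reduction in set partition models for triangulations and convex quadrangulations.

\end{document}
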